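# A Square-Root-Logarithmic Law for the Worst-Case Order of KKL Observers with Lipschitz-Bounded Neural Readouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a Kazantzis–Kravaris/Luenberger (KKL) observer can be improved, in the worst case, by optimizing its linear filter together with its Lipschitz-bounded readout. We consider Lipschitz systems with a scalar linear output, exponentially detectable on a compact invariant set, under white measurement noise of level $\sigma$. For every such system and every $\eta>0$, a filter of order $O(\sqrt{\log(1/\sigma)})$ followed by a ReLU network attains stationary mean-square error $O(\sigma^{2-\eta})$. This order cannot be lowered. We construct a nine-dimensional system in the class, with an invariant (non-ergodic) distribution, on which all filters of order $o(\sqrt{\log(1/\sigma)})$ have error at least $\sigma^{o(1)}$, whatever the readout. On the same system, we bound the noiseless loss from below in terms of the order, the $H_2$-norm and the Lipschitz constant. For each prescribed order $o(\sqrt{\log(1/\sigma)})$ there is also a $C^\infty$ example, which is detectable with every Hölder exponent below one.

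## I. Introduction

A KKL observer estimates the state of a nonlinear system by passing the output through a stable linear filter and applying a static readout to the filter state [2], [3]. For a smooth, backward distinguishable system of dimension $n$, a generic, sufficiently fast filter of order $2n+1$ determines the state on a compact set [4]. The resulting readout is uniformly continuous, but this gives no rate at which the error vanishes with the noise.

Quantitative guarantees therefore use a Lipschitz readout. Buisson-Fenet et al. [5] tune the filter through the product of a Lipschitz constant and filter norms, and note that the exact inverse need not be Lipschitz. Learning and robustness guarantees for a given filter appear in [6]. Tang [1] imposes a Lipschitz bound $L_S$ on a neural readout and bounds the generalization loss using $L_S$ and the $H_2$-norm $H$ of the filter. That paper leaves aside the joint optimization of the filter and the readout. We ask what such an optimization could achieve.

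Existing results suggest that a fixed order should be enough. Under strong differential observability, a fixed order gives a Lipschitz inverse [7], [8], and hence mean-square error $O(\sigma^2)$. For finite-dimensional analytic models, finitely many measurements give identifiability [9] and Hölder stability on compact sets [10]. A set of finite box dimension in a Hilbert space can be recovered with Hölder stability from finitely many generic linear functionals [11].

This paper shows that under detectability a fixed order is not enough, and finds the growth that is needed. For Lipschitz systems with a scalar linear output on a compact invariant set, we prove the following.

- If the system is exponentially detectable, order $C_\eta\sqrt{\log(1/\sigma)}$ gives mean-square error $O(\sigma^{2-\eta})$ (Theorem 1).
- For one exponentially detectable system and invariant distribution, every observer of order $N$ has mean-square error at least $\exp[-CN(N+\sqrt{\log(1/\sigma)})]$. If $L_SH\le G$ with $G\ge1$, its noiseless loss is at least $\exp[-CN(N+\sqrt{\log G})]$ (Theorem 2).
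- The same threshold holds in the class of $C^\infty$ systems that are band detectable (Definition 1) with every exponent below one (Theorem 3).

The upper bound samples a finite net at random, as in metric-entropy approaches to sampling [12]. The square root arises because $N$ stratified poles fail with probability $e^{-cN^2}$. The lower bound uses two-impulse input shapers and their repeated convolutions, an idea from vibration control [13], [14].

## II. Preliminaries

We consider
$$\dot x=f(x),\qquad y=h(x)\in\mathbb R, \tag{1}$$
with flow $\Phi_t$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the filter, the accuracy or the noise level. A hat denotes the Laplace transform.

**Assumption 1.** The maps $f$ and $h$ are Lipschitz on $\mathbb R^n$. The set $\mathcal X$ is compact, $\Phi_t(\mathcal X)=\mathcal X$ for all $t$, and $\mathcal F$ is an invariant probability distribution on $\mathcal X$.

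### A. KKL Observer

A *filter of order $N$* is a system $\dot z=Az+By$ in $\mathbb R^N$, with $A$ Hurwitz and $(A,B)$ controllable. Controllability is no restriction, since the stationary state lies in the controllable subspace. Write $V_x(s)=h(\Phi_{-s}x)$ for the output history, and put
$$Z[V]=\int_0^\infty e^{As}BV(s)\,ds,\qquad T(x)=Z[V_x].$$
Thus $T$ is the KKL transformation [3]. Let $W$ be the controllability Gramian, $H=\sqrt{\operatorname{tr}W}$ the $H_2$-norm, and $|z|_W=|W^{-1/2}z|$. Note that $|z|\le H|z|_W$.

If $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $-A$, then for real $\xi$,
$$|Z[V]|_W\le\|V\|_{L^2},\qquad |Z[e^{i\xi s}]|_W^2\le\sum_{j}\frac1{|\operatorname{Im}\lambda_j-\xi|}. \tag{2}$$
To see this, choose coordinates with $W=I$. The first bound is Bessel's inequality. For the second, put $R=(-A-i\xi)^{-1}$. The Lyapunov equation gives $RBB^\top R^*=R+R^*$, so $|RB|^2=\sum_j2\operatorname{Re}\lambda_j/|\lambda_j-i\xi|^2$, which implies the bound.

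### B. Lipschitz-Bounded Readouts

When white Gaussian noise of intensity $\sigma^2$ is added to $y$, the stationary filter state is $T(x)+\sigma\zeta$. Here $x\sim\mathcal F$ and $\zeta\sim\mathcal N(0,W)$ are independent. The loss of a Borel readout $S$ is
$$R_\sigma=\mathbb E\,|x-S(T(x)+\sigma\zeta)|^2 .$$
The quantity $R_0$ is the generalization loss of [1]. If $S$ has Lipschitz constant $L_S$, then
$$\sqrt{R_\sigma}\le\sqrt{R_0}+L_SH\sigma. \tag{3}$$
Let $R^*(N,\sigma)$ be the infimum of $R_\sigma$ over all filters of order at most $N$ and all Borel readouts. Both may depend on the system and on $\sigma$.

### C. Detectability

A *band* is a segment $K=\{\beta+i\xi:|\xi|\le\Omega\}$ with $\beta,\Omega>0$. Put
$$d_K(x,x')=\max_{\lambda\in K}|\hat V_x(\lambda)-\hat V_{x'}(\lambda)|.$$

**Definition 1.** The system is *exponentially detectable* if, for some $b>0$ and all $x,x'\in\mathcal X$,
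$$|x-x'|\le C\sup_{s\ge0}e^{-bs}|V_x(s)-V_{x'}(s)|.$$
It is *band detectable with exponent* $\alpha\in(0,1]$ if, for some band $K$, we have $|x-x'|\le C\,d_K(x,x')^\alpha$ on $\mathcal X$.

Either property implies backward distinguishability on $\mathcal X$.

**Lemma 1.** *If $h$ is linear, exponential detectability is equivalent to band detectability with exponent $1$.*

*Proof.* Let $V=V_x-V_{x'}$. One implication follows from $d_K\le(2/\beta)\sup_se^{-\beta s/2}|V(s)|$.

For the other, put $\beta=b/2$ and $D(s)=|\Phi_{-s}x-\Phi_{-s}x'|$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R_+,e^{-2\beta s}ds)$. We have $|V|+|V'|\le CD$. Apply detectability at time $-s$, and bound the supremum of $r\mapsto e^{-4\beta r}V(s+r)^2$ by its total variation. This gives
$$D(s)^2\le C\int_0^\infty e^{-4\beta r}(|V|D)(s+r)\,dr .$$
Integrating against $e^{-2\beta s}$ yields $\|D\|^2\le C\|V\|\|D\|$, so $\|D\|\le C\|V\|$. Taking $s=0$ then yields $D(0)\le C\|V\|$.

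For $U=e^{-\beta s}V$, it follows that $|U(0)|+\|U'\|_{L^2}\le C\|V\|$. Integration by parts and Plancherel's theorem give
$$\int_{|\xi|>\Omega}|\hat V(\beta+i\xi)|^2d\xi\le C\|V\|^2/\Omega\qquad(\Omega\ge1).$$
The integral over all $\xi$ is $2\pi\|V\|^2$. For a large fixed $\Omega$, we conclude that $D(0)\le C\|V\|\le Cd_K$. ∎

## III. Analysis on the Achievable Loss

We first show that a few poles can replace a whole band.

**Fact 1 (Remez inequality [15, §5.1]).** *If $Q$ is a polynomial of degree at most $d$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|Q|\le(4|I|/|E|)^d\sup_E|Q|$.*

Complex coefficients are allowed, by applying the real inequality to $\operatorname{Re}(e^{i\varphi}Q)$.

**Lemma 2.** *Divide an interval $I$ into $k\ge34$ equal cells, and choose one uniform point $\xi_j$ in each, independently. For every complex polynomial $Q$ of degree at most $d$, where $d\ge1$,*
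$$\mathbb P\Big(\max_j|Q(\xi_j)|<e^{-5d}\max_I|Q|\Big)\le e^{-k^2/48}.$$

*Proof.* Normalize $\max_I|Q|=1$. By Fact 1, fewer than $k/4$ cells have $\max|Q|<16^{-d}$.

Call a zero of $Q$ *near* a cell if its distance to the cell is less than the cell length. Each zero is near at most three cells, so at most $k/4$ cells have more than $12d/k$ near zeros. At least $k/2$ cells therefore have neither defect.

On such a cell, write $Q=Q_1Q_2$, where $Q_1$ contains exactly the near zeros and has maximum modulus $1$ on the cell. The modulus of $Q_2$ varies on the cell by a factor of at most $2^d$. Hence $|Q|\ge32^{-d}|Q_1|$ there, and $|Q(\xi_j)|<e^{-5d}$ forces $|Q_1(\xi_j)|<e^{-d}$. This is impossible if $Q_1$ is constant. Otherwise, Fact 1 bounds its probability by
$$4e^{-d/\deg Q_1}\le4e^{-k/12}\le e^{-k/24}.$$
Multiplying over these cells proves the claim. ∎

**Lemma 3.** *Under Assumption 1, fix a band $K$ and $\eta\in(0,1)$. For every $\varepsilon\in(0,1/2)$, there are $m\le C\sqrt{\log(1/\varepsilon)}$ points $\lambda_j\in K$ such that, for all $x,x'\in\mathcal X$,*
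$$d_K(x,x')\le C\varepsilon^{-\eta}\max_j|\hat V_x(\lambda_j)-\hat V_{x'}(\lambda_j)|+C\varepsilon. \tag{4}$$
*The points and their conjugates can be taken all distinct.*

*Proof.* Put $t=\log(1/\varepsilon)$, and let $\Lambda>0$ be a Lipschitz constant of $f$. Then
$$|V_x(s)-V_{x'}(s)|\le C\min(1,e^{\Lambda s}|x-x'|),$$
so $d_K(x,x')\le C|x-x'|^{\min(1,\beta/(2\Lambda))}$. Thus $\mathcal X$ has an $\varepsilon^2$-net $\mathcal X_0$ for $d_K$ with at most $e^{Ct}$ points.

Let $d=\lceil\eta t/5\rceil$. Fix $0<r\le\min(\beta/4,\Omega)$ with $(2r/\beta)^{\eta/5}\le e^{-2}$. The functions $Y=\hat V_x-\hat V_{x'}$ are analytic and uniformly bounded on $\operatorname{Re}\lambda\ge\beta/2$. By Cauchy's estimates, the Taylor polynomial $Q$ of degree $d$ of $Y$ at any $\lambda_0\in K$ satisfies
$$|Y-Q|\le C(2r/\beta)^d\le C\varepsilon^2\qquad\text{on }|\lambda-\lambda_0|\le r.$$

Divide $K$ into $m$ equal cells, and choose an independent uniform point $\lambda_j$ in each. For a pair in $\mathcal X_0$, let $\lambda_0$ maximize $|Y|$ on $K$. Apply Lemma 2 to $Q$ on $k=\lfloor rm/(2\Omega)\rfloor$ consecutive cells whose union contains $\lambda_0$. Except with probability $e^{-k^2/48}$,
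$$|Y(\lambda_0)|\le e^{5d}\Big(\max_j|Y(\lambda_j)|+C\varepsilon^2\Big).$$
Take $m=\lceil C\sqrt t\,\rceil$ with $C$ so large that $k\ge34$ and $|\mathcal X_0|^2e^{-k^2/48}<1$. Then, with positive probability, the points work for all pairs in the net. Distinctness holds almost surely. Finally, $e^{5d}\le e^5\varepsilon^{-\eta}$, and passing from the net to $\mathcal X$ costs at most $C\varepsilon^{2-\eta}\le C\varepsilon$. ∎

Now suppose that the system is band detectable with exponent $\alpha$. Apply Lemma 3 with $\eta/2$, and use the filter
$$\dot z_j=-\lambda_jz_j+\sqrt{2\beta/m}\;y,\qquad z_j\in\mathbb C,\quad j=1,\dots,m.$$
As a real filter, it is controllable and has order $2m$ and $H=1$. Since $\sqrt m\le C\varepsilon^{-\eta/2}$ and $(1+u)^\alpha\le1+u$ for $u\ge0$, inequality (4) gives
$$|x-x'|\le L\|T(x)-T(x')\|_\infty+C\varepsilon^\alpha,\qquad L=C\varepsilon^{\alpha-1-\eta}. \tag{5}$$

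Choose a finite set $\mathcal X_1\subset\mathcal X$ such that each $x\in\mathcal X$ has some $x'\in\mathcal X_1$ with $|x-x'|+L\|T(x)-T(x')\|_\infty\le\varepsilon^\alpha$. Following McShane [16], define
$$S_i(z)=\min_{x'\in\mathcal X_1}\big(x_i'+L\|z-T(x')\|_\infty\big),\qquad i=1,\dots,n.$$
This map consists of finitely many minima and maxima of affine functions, so it is a ReLU network. It has $L_S\le\sqrt n\,L$. By (5) and the choice of $\mathcal X_1$,
$$x_i-C\varepsilon^\alpha\le S_i(T(x))\le x_i+\varepsilon^\alpha.$$
Together with (3), this proves the following theorem.

**Theorem 1.** *Suppose that Assumption 1 holds and that the system is band detectable with exponent $\alpha$. Fix $\eta\in(0,1)$. For every $\varepsilon\in(0,1/2)$, there are a filter of order $N$ and a ReLU network $S$ with*
$$N\le C\sqrt{\log(1/\varepsilon)},\qquad L_SH\le C\varepsilon^{\alpha-1-\eta},\qquad \sup_{x\in\mathcal X}|x-S(T(x))|\le C\varepsilon^\alpha .$$
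*For $\varepsilon=\sigma$, they satisfy $R_\sigma\le C\sigma^{2\alpha-2\eta}$. The constants depend only on the system, $\alpha$ and $\eta$. For exponentially detectable systems with linear $h$, one may take $\alpha=1$.*

**Remark 1.** The theorem concerns the existence of a readout. It makes no claim about the data or computation needed to train one.

## IV. Case Study: Worst-Case Systems

We construct two systems in parallel. In case (I), the system is Lipschitz and exponentially detectable. In case (II), it is $C^\infty$. Both emit a collection of small pulse trains, and every filter is nearly blind to the sign of some train.

### A. Pulse Trains

For an integer *level* $\ell\ge1$, define a pulse $g$ and a period $P$ by

- **(I)** $g(s)=e^{-s}\operatorname{erfc}\big(1/(2\sqrt s)\big)$ for $s>0$, and $P=400\ell^2$;
- **(II)** $g(s)=\exp\big(-1/s-1/(1-s)\big)$ for $0<s<1$, and $P=400\ell$.

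Elsewhere $g=0$. In both cases $g$ is smooth and nonnegative, and
$$|g|+|g'|+|g''|\le C\operatorname{sech},\qquad|\hat g(i\xi)|\le Ce^{-c\sqrt{|\xi|}}. \tag{6}$$
For the second bound, note that $\hat g(\lambda)=e^{-\sqrt{\lambda+1}}/(\lambda+1)$ in (I), while in (II) $g$ is a compactly supported Gevrey function of order two. In (I), we also have $g(s)\le e^{-s}$, and $g(s)\ge ce^{-s}$ for $s\ge1$.

For a compactly supported finite measure $\nu$, define the pulse train
$$E_\nu(s)=\sum_{m\in\mathbb Z}(\nu*g)(s-mP).$$

**Lemma 4.** *There is a constant $C_0\ge1$ with the following property. For each $\ell$, there is a nonempty set $\mathcal D_\ell$ of at most $e^{C_0\ell}$ pairs $(\omega,\nu)$, where $\omega\in[4,5]$ and $\nu$ is a probability measure on $[0,300\ell]$. Whenever $\ell=Nq$ with integers $1\le N\le q$, every filter of order $N$ has a pair $(\omega,\nu)\in\mathcal D_\ell$ such that*
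$$\big|Z[e^{i\omega s}E_\nu(\theta+s)]\big|_W\le Ce^{-q^2}\qquad\text{for all }\theta\in[-1,0]. \tag{7}$$

*Proof.* We assign a pair to each filter, count the possible pairs, and then prove (7).

*Step 1: the carrier frequency.* Put $\delta_j=\min(1,|\operatorname{Im}\lambda_j-\omega|)$. For $\omega$ uniform on $[4,5]$, we have $\mathbb E\,\delta_j^{-1/2}\le2\sqrt2$. Hence $\sum_j\delta_j^{-1/2}\le6N$ with probability greater than $1/2$. The probability that some $\operatorname{Im}\lambda_j-\omega$ lies within $1/(4NP)$ of $(2\pi/P)\mathbb Z$ is at most $(P/(2\pi)+2)/(2P)\le1/4$.

Choose $\omega$ avoiding both failures, and round it down to a multiple of $P^{-2}$. Since $P\ge8N$, each of the distances above loses at most half its value. Thus
$$\sum_j\delta_j^{-1/2}\le9N,\qquad \operatorname{dist}\Big(\operatorname{Im}\lambda_j-\omega,\frac{2\pi}P\mathbb Z\Big)\ge\frac1{8NP}. \tag{8}$$

*Step 2: the shapers.* Put
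$$\tau_j=\frac{\pi}{|\operatorname{Im}\lambda_j-\omega|},\qquad p_j=\frac1{1+e^{-\tau_j\operatorname{Re}\lambda_j}}.$$
Let $\kappa_j$ have mass $1-p_j$ at $0$ and mass $p_j$ at $\tau_j$. Then $\hat\kappa_j(\lambda_j-i\omega)=0$. Set
$$k_j=\lceil q\sqrt{\delta_j}\rceil\le q,\qquad\epsilon_j=e^{-6q^2/k_j}.$$
Round $p_j$ and $\tau_j$ down to multiples of $\epsilon_j$, and call the resulting probability measure $\pi_j$. Let $\nu=\pi_1^{*k_1}*\cdots*\pi_N^{*k_N}$. It is supported in $[0,300\ell]$, because (8) gives
$$\sum_jk_j\tau_j\le\pi\sum_j\big(q\delta_j^{-1/2}+\delta_j^{-1}\big)\le\pi(9Nq+81N^2)\le300\ell.$$

*Step 3: counting.* Let $\mathcal D_\ell$ consist of all pairs obtained in this way. There are at most $\ell(P^2+1)$ choices of $(N,\omega)$, and then at most $q^N$ choices of $(k_j)$. By (8), $\sum_j1/k_j\le9N/q$. The number of choices of the rounded parameters is therefore at most
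$$\prod_j\frac{602\ell}{\epsilon_j^2}\le(602\ell)^Ne^{108\ell}.$$
Since $\ell=Nq\le q^2$, the total is at most $e^{C_0\ell}$.

*Step 4: the part that cancels.* Put $e_j=\hat\pi_j-\hat\kappa_j$, and define a signed measure $\nu_0$ by
$$\hat\nu_0=\prod_j\big(\hat\pi_j^{\,k_j}-e_j^{k_j}\big).$$
It is supported in $[0,300\ell]$ and has total variation at most $\prod_j(1+2^{k_j})\le4^\ell$. The $j$th factor vanishes at $\lambda_j-i\omega$. Hence the entire function $\hat\nu_0(\lambda-i\omega)$ is divisible by the characteristic polynomial of $-A$, and
$$\int e^{(A+i\omega)t}\,d\nu_0(t)=0.$$

For $\theta\in[-1,0]$, each term of $E_{\nu_0}(\theta+s)$ with $m\ge0$ is supported in $s\ge0$. Its contribution to $Z[e^{i\omega s}E_{\nu_0}(\theta+s)]$ contains the last integral as a factor, and so vanishes.

On $s\ge0$, the terms with $m<0$ are zero in (II). In (I), their sum has modulus at most $C4^\ell e^{300\ell-P-s}\le Ce^{-q^2-s}$. By the first bound in (2), estimate (7) holds for $\nu_0$.

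*Step 5: the remainder.* Let $\nu_1=\nu-\nu_0$. For real $|\xi|\le e^q$,
$$|e_j(i\xi)|\le(2+|\xi|)\epsilon_j\le e^{3q}\epsilon_j\le e^{-3q^2/k_j}.$$
As $|\hat\pi_j(i\xi)|\le1$, we get $|\hat\nu_1(i\xi)|\le(1+e^{-3q^2})^N-1\le2Ne^{-3q^2}$. For all other real $\xi$, we have $|\hat\nu_1(i\xi)|\le2\cdot4^{q^2}$.

The Fourier coefficients of $E_{\nu_1}$ are $P^{-1}\hat\nu_1(i\xi_m)\hat g(i\xi_m)$, where $\xi_m=2\pi m/P$. By (6), their absolute values sum to at most
$$CNe^{-3q^2}+C4^{q^2}\exp(-ce^{q/2})\le Ce^{-2q^2}.$$
By (2) and (8), every harmonic satisfies $|Z[e^{i(\omega+\xi_m)s}]|_W^2\le8N^2P\le Cq^6$. Thus (7) holds for $\nu_1$ as well. ∎

### B. The Systems

We use the levels $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large constant. The constants in the absorption arguments below do not depend on $\ell_0$.

Put $\Gamma_\ell=e^{-2C_0\ell}$. To the $j$th pair $(\omega,\nu)$ of $\mathcal D_\ell$, assign
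$$r=1/\ell+j\Gamma_\ell,\qquad\gamma=2\pi/P,\qquad E=E_\nu .$$
Each radius $r$ of level $\ell$ is at distance at least $\Gamma_\ell$ from zero and from all other radii. Moreover, $\gamma\le r$, and any two pairs satisfy $|\gamma-\gamma'|\le|r-r'|$.

Define an amplitude $\mu$ and an envelope $\rho$ by

- **(I)** $\mu=\Gamma_\ell^2$ and $\rho(\theta)=\sum_m(\nu*\operatorname{sech})(\theta-mP)$;
- **(II)** $\mu=e^{-M_\ell^2\ell}$ and $\rho\equiv e^{M_\ell\ell}$.

Here $M_\ell\ge10C_0$ is a nondecreasing unbounded sequence, to be chosen later. Since $\nu$ is a probability measure, (6) gives in both cases
$$|E|+|E'|+|E''|+|\rho'|+|\rho''|\le C\min(1,\rho),\qquad\mu\rho\le C\Gamma_\ell^2. \tag{9}$$

The state is $x=(\omega,\gamma,a_1,a_2,w,v)\in\mathbb R^2\times\mathbb C^3\times\mathbb R=\mathbb R^9$. Each pair defines a three-dimensional torus by
$$a_1=re^{iu},\quad a_2=re^{i(2u+\gamma\theta)},\quad w=\mu\rho(\theta)e^{i\varphi},\quad v=\mu E(\theta)\cos\varphi,$$
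where $u,\varphi$ are taken modulo $2\pi$ and $\theta$ modulo $P$. Let $\mathcal X$ be the union of these tori and the points $(\omega,0,\dots,0)$ with $\omega\in[4,5]$. This set is compact.

The added points are equilibria. On each torus, we let $(u,\theta,\varphi)$ move with velocity $-(1,1,\omega)$. That is,
$$-f=\Big(0,\ 0,\ ia_1,\ i(2+\gamma)a_2,\ \Big(\frac{\rho'}\rho+i\omega\Big)w,\ \frac{E'}\rho\operatorname{Re}w-\omega\frac E\rho\operatorname{Im}w\Big).$$
The output is the linear function $h=\omega+\operatorname{Re}a_1+\operatorname{Re}a_2+v$, so
$$V_x(s)=\omega+\operatorname{Re}\big(a_1e^{is}+a_2e^{i(2+\gamma)s}\big)+\mu E(\theta+s)\cos(\varphi+\omega s). \tag{10}$$
Give each torus of level $\ell$ the mass $2^{-(\ell-\ell_0+1)}/|\mathcal D_\ell|$, spread uniformly in $(u,\theta,\varphi)$. This defines an invariant distribution $\mathcal F$.

We now extend $f$ to $\mathbb R^9$. Write $a=(a_1,a_2)$, and let $\Delta$ denote the difference of a quantity between two states. For two states on one torus, the circular distance between their clocks satisfies
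$$|\Delta\theta|\le CP\ell\,|\Delta a|. \tag{11}$$

In (I), the first four entries of $f$ are polynomial. The last two are linear in $w$, with coefficients that are uniformly bounded and Lipschitz in $\theta$ by (9). Within a torus, these entries change by at most $C|\Delta w|+C\mu P\ell|\Delta a|\le C|\Delta x|$. Between distinct tori, or between a torus and an equilibrium, they change by at most $C|\Delta a|$, by (9) and the spacing of the radii. Hence $f$ is Lipschitz on $\mathcal X$ and has a Lipschitz extension [16].

In (II), $\rho'=0$, so only $E/\rho$ and $E'/\rho$ need to be extended. The clock is a smooth function of $a$ wherever $a_1a_2\neq0$, since $\gamma\theta=\arg a_2-2\arg a_1$. Take a smooth $\chi$ supported in $(-1/3,1/3)$ with $\chi(0)=1$. Multiply each of the two coefficients by
$$\chi\big((|a_1|-r)/\Gamma_\ell\big)\,\chi\big((|a_2|-r)/\Gamma_\ell\big),$$
and sum over the tori. The supports are disjoint, and the derivatives of order $k$ are at most $C_k\Gamma_\ell^{-k}e^{-M_\ell\ell}$, which tends to zero. The sums are therefore $C^\infty$. A cutoff outside a neighborhood of $\mathcal X$ makes $f$ globally Lipschitz.

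### C. Detectability of the Systems

**Lemma 5.** *For the band with $\beta=1/40$ and $\Omega=13$, system (I) is band detectable with exponent $1$, and system (II) with every exponent $\alpha<1$.*

*Proof.* By linear independence and compactness, uniformly in $\gamma\in[0,1]$,
$$\max_{\lambda\in K}\Big|\int_0^\infty e^{-\lambda s}\Big[\Delta\omega+\operatorname{Re}\big(\Delta a_1e^{is}+\Delta a_2e^{i(2+\gamma)s}\big)\Big]ds\Big|\ge c\big(|\Delta\omega|+|\Delta a|\big). \tag{12}$$

*States not on a common torus.* The coordinates $w,v$ of both states, and both pulse terms in (10), have modulus at most $C\Gamma_{\ell_0}|\Delta a|$. Also $|\Delta\gamma|\le|\Delta a|$, so replacing $\gamma'$ by $\gamma$ changes $V_{x'}(s)$ by at most $2s|\Delta a|/\ell_0$. For large $\ell_0$, these errors are absorbed in (12). We obtain $|\Delta x|\le Cd_K$.

*States on one torus.* Write $e^{i\varphi}-e^{i\varphi'}=be^{i\varphi_0}$ with $0\le b\le2$. By (9)–(11), uniformly in $s$,
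$$\Delta V(s)=\operatorname{Re}\big(\Delta a_1e^{is}+\Delta a_2e^{i(2+\gamma)s}\big)+\mu bE(\theta+s)\cos(\varphi_0+\omega s)+O(\mu P\ell|\Delta a|),$$
and
$$|\Delta x|\le C\big(|\Delta a|+\mu b\rho(\theta)\big). \tag{13}$$

We isolate the pulse with a test function. The eight frequencies in $\Xi=\{\pm(\omega\pm1),\pm(\omega\pm(2+\gamma))\}$, together with $0$, are $1$-separated. We seek $p(s)=1+\sum_{\xi\in\Xi}c_\xi e^{i\xi s}$ with
$$\beta\int_0^\infty e^{-\beta s}p(s)e^{-i\xi s}ds=0\qquad(\xi\in\Xi).$$
This linear system has unit diagonal. Its off-diagonal entries and right-hand sides have modulus at most $\beta$. It therefore has a unique solution, with $|c_\xi|\le\beta/(1-7\beta)=1/33$. By symmetry $p$ is real, and so $p\ge1/2$.

The function $e^{-\beta s}p(s)\cos(\varphi_0+\omega s)$ is a combination of exponentials $e^{-\lambda s}$, $\lambda\in K$, with bounded coefficients. It annihilates the first term of $\Delta V$. Define
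$$J=\int_0^\infty e^{-\beta s}E(\theta+s)\cos^2(\varphi_0+\omega s)\,ds,\qquad J_1=\int_0^\infty e^{-\beta s}E(\theta+s)\,ds.$$
Testing $\Delta V$ and using $E\ge0$ gives the first inequality below, and (12) gives the second:
$$\mu bJ\le C\big(d_K+\mu P\ell|\Delta a|\big),\qquad|\Delta a|\le C\big(d_K+\mu bJ_1+\mu P\ell|\Delta a|\big). \tag{14}$$

In (I), let $\psi(t)=e^{-t}$ for $t\ge0$ and $\psi(t)=e^{\beta t}$ for $t<0$. For all real $t$, we have $\operatorname{sech}t\le2\psi(t)$, and
$$\int_0^\infty e^{-\beta s}g(t+s)\,ds\le\psi(t)\le C\int_0^\infty e^{-\beta s}g(t+s)\cos^2(\varphi_0+\omega s)\,ds.$$
For the last inequality, restrict $s$ to $\max(0,-t)+[1,3]$. Integrating over the translates with the positive measure $\nu$, and summing over the periods, yields $J_1+\rho(\theta)\le CJ$. Since $\mu P\ell$ is small, (13) and (14) give $|\Delta x|\le Cd_K$.

In (II), every $P$-periodic train of translates of $g$ has a complete pulse in $[0,P+1]$. Thus $J\ge ce^{-\beta P}=ce^{-10\ell}$, while $J_1\le C$. Since $\mu P\ell e^{10\ell}$ is small, (13) and (14) give
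$$|\Delta x|\le Ce^{(M_\ell+10)\ell}d_K.$$
Because $M_\ell\to\infty$, we have $e^{(M_\ell+10)\ell}\le C_\alpha\mu^{\alpha-1}$ at all levels. This proves the claim when $d_K\le\mu$. When $d_K>\mu$, the second inequality in (14) gives $|\Delta a|\le Cd_K$. Also $\mu\rho\le C_\alpha\mu^\alpha\le C_\alpha d_K^\alpha$. As $d_K$ is bounded, (13) completes the proof. ∎

### D. Lower Bounds on the Loss

Fix a filter of order $N$ and an integer $q\ge\max(N,\ell_0)$, and put $\ell=Nq$. On the torus supplied by Lemma 4, let $\mathcal U$ be the set where $\theta\in[-1,0]$. Then $\mathcal F(\mathcal U)\ge e^{-C\ell}$.

Let $\bar x$ be obtained from $x\in\mathcal U$ by adding $\pi$ to $\varphi$. This involution preserves $\mathcal F$ and changes only the sign of the pulse term in (10). Therefore
$$|T(x)-T(\bar x)|_W\le C_1e^{-q^2},\qquad|x-\bar x|\ge2\mu\rho(\theta)\ge D_\ell. \tag{15}$$
In (I), we may take $D_\ell=e^{-C\ell}$, since $\rho(\theta)\ge\operatorname{sech}(300\ell+1)$. In (II), we take $D_\ell=e^{-M_\ell^2\ell}$.

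Suppose that $C_1e^{-q^2}\le\sigma$. The noisy filter states at $x$ and $\bar x$ are then Gaussian with a common covariance, and their means are at Mahalanobis distance at most $1$. The minimum of their densities has integral at least $1/2$. Every readout satisfies $|x-S(z)|^2+|\bar x-S(z)|^2\ge D_\ell^2/2$. Averaging over $\mathcal U$ gives
$$R_\sigma\ge\mathcal F(\mathcal U)D_\ell^2/8. \tag{16}$$

Suppose instead that $L_SH\le G$ and $GC_1e^{-q^2}\le D_\ell/2$. Then $|S(T(x))-S(T(\bar x))|\le D_\ell/2$. The two noiseless errors sum to at least $D_\ell/2$, so
$$R_0\ge\mathcal F(\mathcal U)D_\ell^2/16. \tag{17}$$

In (I), the condition for (16) holds with $q=\lceil C(N+\sqrt{\log(1/\sigma)})\rceil$. The condition for (17) has the form $q^2\ge\log G+CNq+C$, and holds with $q=\lceil C(N+\sqrt{\log G})\rceil$ for a larger $C$. With Lemmas 1 and 5, we arrive at the following theorem.

**Theorem 2.** *There is an exponentially detectable system in $\mathbb R^9$, with a scalar linear output and satisfying Assumption 1, such that for all $N\ge1$ and $0<\sigma\le1$,*
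$$R^*(N,\sigma)\ge\exp\Big[-CN\big(N+\sqrt{\log(1/\sigma)}\big)\Big].$$
*Moreover, for every $G\ge1$, every filter of order at most $N$ and every readout with $L_SH\le G$,*
$$R_0\ge\exp\Big[-CN\big(N+\sqrt{\log G}\big)\Big].$$

For (II), let a positive integer function $N(\sigma)=o(\sqrt{\log(1/\sigma)})$ be given. Write $t=\log(1/\sigma)$ and
$$\varkappa(t)=\sup_{t'\ge t}N(e^{-t'})/\sqrt{t'}.$$
This function is finite for large $t$ and decreases to zero. Choose $M_\ell=\max(10C_0,\varkappa(\ell)^{-1/4})$.

For large $t$ and any filter of order at most $N(\sigma)$, inequality (16) applies with $q=\lceil2\sqrt t\,\rceil$. The corresponding level satisfies $\ell\le3\varkappa(t)t\le t$. Hence $M_\ell^2\ell\le C\varkappa(t)^{1/2}t=o(t)$, and (16) gives $R_\sigma\ge e^{-o(t)}$ uniformly over these filters. This proves the smooth counterpart.

**Theorem 3.** *For every positive integer function $N(\sigma)=o(\sqrt{\log(1/\sigma)})$, there is a system in $\mathbb R^9$ satisfying Assumption 1, with $f\in C^\infty$ and a scalar linear output, that is band detectable with every exponent $\alpha<1$ and has*
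$$R^*(N(\sigma),\sigma)\ge\sigma^{o(1)}\qquad(\sigma\to0).$$

Theorem 1 applies to both systems. On each of them, any order with $N/\sqrt{\log(1/\sigma)}\to\infty$ gives $R^*(N,\sigma)\le\sigma^{2-o(1)}$. The worst-case behavior thus changes from no polynomial rate to a nearly quadratic rate at the scale $N\asymp\sqrt{\log(1/\sigma)}$.

The noiseless bounds also match. On system (I), consider observers of order at most $N$ with $L_SH\le e^{N^2}$. For large $N$, their least generalization loss lies between $e^{-CN^2}$ and $e^{-cN^2}$. This follows from Theorem 2 and from Theorem 1 with $\varepsilon=e^{-cN^2}$.

**Remark 2.** On system (I), no KKL transformation of any finite order has a Hölder continuous left inverse. Such an inverse would extend to a Hölder map on $\mathbb R^N$ [16] and give a polynomial rate at fixed order. The same holds for the smooth system when $N(\sigma)\to\infty$ is chosen in Theorem 3.

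## V. Conclusions and Discussions

This work identifies the limit of jointly tuning the filter and the Lipschitz-bounded readout of a KKL observer. For exponentially detectable Lipschitz systems with a scalar linear output, order $O(\sqrt{\log(1/\sigma)})$ always gives nearly quadratic decay of the error. In the worst case, this order is needed for any polynomial rate. The lower bound covers all poles, all $H_2$-norms and all measurable readouts, so better training or a different network cannot avoid it.

The examples are worst-case constructions, and they do not describe the strongly differentially observable systems treated in [7]. Their distributions are invariant, which is the property stated in the sampling assumption of [1], but they are not ergodic. The exponentially detectable example is only Lipschitz, while the smooth example has an arbitrarily small Hölder loss in detectability. We have not determined the threshold for systems that are both smooth and exponentially detectable, nor whether $\eta$ can be removed from Theorem 1.

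## References

[1] W. Tang, "Synthesis of data-driven nonlinear state observers using Lipschitz-bounded neural networks," arXiv:2310.03187, 2023.

[2] N. Kazantzis and C. Kravaris, "Nonlinear observer design using Lyapunov's auxiliary theorem," *Syst. Control Lett.*, vol. 34, pp. 241–247, 1998.

[3] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, pp. 432–456, 2006.

[4] L. Brivadis, V. Andrieu, P. Bernard, and U. Serres, "Further remarks on KKL observers," *Syst. Control Lett.*, vol. 172, 105429, 2023.

[5] M. Buisson-Fenet, L. Bahr, V. Morgenthaler, and F. Di Meglio, "Towards gain tuning for numerical KKL observers," *IFAC-PapersOnLine*, vol. 56, no. 2, pp. 4061–4067, 2023.

[6] M. U. B. Niazi, J. Cao, M. Barreau, and K. H. Johansson, "KKL observer synthesis for nonlinear systems via physics-informed learning," arXiv:2501.11655, 2025.

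[7] V. Andrieu, "Convergence speed of nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 52, pp. 2831–2856, 2014.

[8] V. Pachy, V. Andrieu, P. Bernard, L. Brivadis, and L. Praly, "On the existence of KKL observers with nonlinear contracting dynamics," arXiv:2402.16432, 2024.

[9] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, pp. 553–583, 2002.

[10] C. I. Cârstea, "Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems," arXiv:2605.06354, 2026.

[11] B. R. Hunt and V. Yu. Kaloshin, "Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces," *Nonlinearity*, vol. 12, pp. 1263–1275, 1999.

[12] D. Batenkov, O. Friedland, and Y. Yomdin, "Sampling, metric entropy and dimensionality reduction," arXiv:1308.2781, 2013.

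[13] O. J. M. Smith, "Posicast control of damped oscillatory systems," *Proc. IRE*, vol. 45, pp. 1249–1255, 1957.

[14] N. C. Singer and W. P. Seering, "Preshaping command inputs to reduce system vibration," *J. Dyn. Syst. Meas. Control*, vol. 112, pp. 76–82, 1990.

[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[16] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.
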